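\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\title{Elementary Concentration Bounds\\ for the Interferometric Graph Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Grinsztajn, Leconte, Preux and Oyallon that, on a Stochastic Block Model, the Interferometric Graph Transform (IGT) concentrates around its expected version, the E-IGT. Their argument uses the spectral concentration of sparse random graphs. Ours tests the normalized adjacency matrix on bounded signals only, for which a Chernoff bound and a union bound suffice. The only concentration result that it takes for granted is Hoeffding's inequality. Under the same assumptions, it gives a stronger conclusion: an error $\mathcal{O}(2^N/\sqrt{\log n})$ at all orders $N$ simultaneously, outside an event of probability $\mathcal{O}(e^{-n/\log n})$. The rate in $n$ is optimal.
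\end{abstract}

\section{Introduction}

The Interferometric Graph Transform (IGT) \cite{oyallon,glpo} builds node representations without labels, by alternating a high-pass graph filter, an isometry and a modulus. If each graph averaging is replaced by an expectation, one obtains the Expected-IGT (E-IGT), which depends only on the law of the features of a node. The main theoretical result of Grinsztajn, Leconte, Preux and Oyallon \cite[Prop.~5]{glpo} is that the two are close on a Stochastic Block Model (SBM) with logarithmic degrees. One realization of the graph thus suffices to estimate the E-IGT of each community.

The proof in \cite{glpo} has three parts: a telescoping decomposition over the tree of features, a propagation of sub-Gaussian tails through the layers, and the operator norm concentration of the normalized adjacency matrix, which is imported from \cite{kv}. The last part is by far the deepest. An operator norm has to account for signals carried by a few nodes, and those are sensitive to every local irregularity of a sparse graph.

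Our main contribution is a proof which uses the fact that the E-IGT never produces such signals. First, we note that all the layers of the E-IGT have entries of size $\mathcal{O}(1/\sqrt n)$, so that no tail has to be propagated. Second, we show that on bounded signals, the normalized adjacency matrix is close to the average over communities. By convexity, this is a statement on the number of neighbors of each node in each of the $2^n$ sets of nodes. We work with the \emph{square roots} of these numbers: they have Gaussian tails at any sparsity, and the degree normalization is a Lipschitz function of them. No bound on the smallest or largest degree is needed. Finally, a one-step recursion passes from the layers to the full representation.

Sec.~\ref{sec:igt} recalls the IGT, and Sec.~\ref{sec:eigt} compares it with the E-IGT. Sec.~\ref{sec:model} states the concentration result and its ingredients, and Appendix~\ref{app:main} completes its proof. Sec.~\ref{sec:comp} contains complements on which this proof does not depend.

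\section{Related Work}

The closest work is \cite{glpo}, to which the model and the theorem are due, and we know of no other proof of this theorem. The E-IGT has the architecture of the Expected Scattering of Mallat and Waldspurger \cite{mw}. Our Prop.~\ref{prop:layers} is the recursion in their proof of \cite[Prop.~4.2]{mw}, written for a contraction instead of an orthogonal projector. The remark that each expected layer is a 1-Lipschitz function of the input also appears in \cite{mw}.

A second line of work concerns the concentration of random graphs. The bound of Keriven and Vaiter \cite{kv} builds on the Kahn--Szemer\'edi method as developed in \cite{fo,lr}, which discretizes the sphere, separates light and heavy pairs of coordinates, and treats the heavy ones by a discrepancy argument. It is well known that weaker norms are easier to handle. Gu\'edon and Vershynin \cite{gv} control the $\ell^\infty\to\ell^1$ norm by a union bound over sign vectors. Le, Levina and Vershynin \cite{llv} use an $\ell^\infty\to\ell^2$ bound for the unnormalized adjacency matrix as a first step toward spectral bounds for regularized graphs. We borrow from these works the choice of norm, the union bound and the splitting into triangular parts. The Gaussian tail of the square root of a binomial variable goes back to Okamoto \cite{okamoto}. What we add is their combination in Prop.~\ref{prop:graph}, which treats the normalized matrix directly, without removing or reweighting any node.

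Graph convolutional networks have also been analyzed on random graphs, for instance in \cite{kbv,bfj}. In particular, the reduction of variance by a graph convolution, which we use in Prop.~\ref{prop:unbounded}, is a standard theme there \cite{bfj}.

\section{Framework}

\paragraph{Notations.} We write $\Vert\cdot\Vert$ for the Euclidean or Frobenius norm, $\Vert\cdot\Vert_\op$ for the operator norm, and $\Vert\cdot\Vert_\infty$ for the largest absolute value of an entry. The $i$-th row of $X$ is $X^i$. Braces denote concatenation, under which squared norms add up. Moduli act entrywise, and so do square roots and quotients of vectors. As in \cite{glpo}, $a_n\sim b_n$ means that $a_n/b_n$ stays between two positive constants, and $a_n=\mathcal{O}(b_n)$ that $|a_n|\leq K|b_n|$ for a constant $K$. Logarithms are natural, $n\geq 3$, and the number $P$ of features is fixed.

\subsection{Definition of the IGT}\label{sec:igt}

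Consider a graph on $n$ nodes with adjacency matrix $\mathcal{A}$ and features $X\in\R^{n\times P}$. The normalized adjacency matrix with self-connections \cite{kw} is:
\begin{equation}
A\triangleq D^{-1/2}BD^{-1/2}\,,\quad\text{where } B\triangleq\mathcal{A}+I \text{ and } D\triangleq\mathrm{diag}(B\one)\,.
\end{equation}
It is symmetric and similar to the stochastic matrix $D^{-1}B$, hence $\Vert A\Vert_\op\leq1$. As in the analysis of \cite{glpo}, the operators $W_m\in\R^{P\times P}$ are deterministic. We only ask that $\Vert W_m\Vert_\op\leq1$, which covers isometries and their low-rank versions. The IGT of order $N$, at scale $J=1$, is given by:
\begin{equation}
U_0\triangleq X\,,\qquad U_{m+1}\triangleq|(U_m-AU_m)W_m|\,,\qquad S_1^NX\triangleq\{AU_0,\dots,AU_N\}\,.
\end{equation}

\subsection{Comparison with the Expected-IGT (E-IGT)}\label{sec:eigt}

For random features, the E-IGT of order $N$ is given by:
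\begin{equation}
\bar U_0\triangleq X\,,\qquad \bar U_{m+1}\triangleq|(\bar U_m-\E\bar U_m)W_m|\,,\qquad \bar S^NX\triangleq\{\E\bar U_0,\dots,\E\bar U_N\}\,.
\end{equation}
The next proposition reduces the comparison to the errors $\eta_m\triangleq\Vert A\bar U_m-\E\bar U_m\Vert$ of a single averaging:

\begin{proposition}\label{prop:layers}
For every $N\in\mathbb{N}$, $\Vert S_1^NX-\bar S^NX\Vert\leq\sum_{m=0}^N2^{N-m}\eta_m$.
\end{proposition}
\begin{proof}
Let $e_m=\Vert U_m-\bar U_m\Vert$ and $s_m=\Vert AU_m-\E\bar U_m\Vert$. The map $Y\mapsto|YW_m|$ is 1-Lipschitz, so $e_{m+1}\leq e_m+s_m$, and thus $e_m\leq\sum_{k<m}s_k$. As $\Vert A\Vert_\op\leq1$, we also have $s_m\leq e_m+\eta_m$. Hence $\sum_{k\leq m}s_k\leq2\sum_{k<m}s_k+\eta_m$. We conclude by induction, since $\Vert S_1^NX-\bar S^NX\Vert\leq\sum_{k\leq N}s_k$.
\end{proof}

\subsection{Graph model and concentration bounds}\label{sec:model}

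The nodes are split into two fixed communities $V_1,V_2$ of sizes $n_1,n_2$, and we set $n_*\triangleq\min(n_1,n_2)$. The assumptions of \cite[Sec.~3.3]{glpo} are the following.
\begin{itemize}
\item[(H1)] Edges are independent, with probability $p$ within a community and $q=\tau p$ across communities.
\item[(H2)] $n_1\sim n$, $n_2\sim n$, $p\sim\frac{\log n}{n}$ and $\tau\sim\frac1{\sqrt n}$.
\item[(H3)] Within each community, the rows of $X$ are i.i.d.\ and $\sigma$-sub-Gaussian, with $\sigma>0$.
\item[(H4)] $\Vert X\Vert\leq1$ almost surely.
\end{itemize}
The rows of $\E\bar U_m$ indexed by $V_c$ are all equal, and we call $\mu_m^c$ their common value. Our main result is:

\begin{proposition}\label{prop:main}
Assume (H1)--(H4). There is a constant $K$, depending only on $P$ and on the constants in (H2), such that with probability at least $1-7Pe^{-n/\log n}$:
\begin{equation}\label{eq:main}
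\forall N\in\mathbb{N}\,,\qquad\Vert S_1^NX-\bar S^NX\Vert\leq\frac{K\,2^N}{\sqrt{\log n}}\,.
\end{equation}
\end{proposition}

It contains the original statement:

\begin{corollary}[{\cite[Prop.~5]{glpo}}]\label{cor:original}
Assume (H1)--(H4) and let $\nu>0$. There is $C>1$ such that for all $N>0$ and $\delta\in(0,1]$, with probability at least $1-\mathcal{O}(N\delta+n^{-\nu})$:
\begin{equation}\label{eq:original}
\Vert S_1^NX-\bar S^NX\Vert=\mathcal{O}\Big(\sigma\frac{1+C^N}{1-C}\Big(\sqrt{\log\tfrac1\delta}+\frac1{\sqrt{\log n}}\Big)\Big)+\mathcal{O}\Big(\tau\sqrt n\sum_{m\leq N}\Vert\mu_m^2-\mu_m^1\Vert\Big)\,.
\end{equation}
\end{corollary}
\begin{proof}
Take $C=2$. The right side of Eq.~\eqref{eq:main} is at most $K/\sigma$ times the absolute value of the first expression in Eq.~\eqref{eq:original}, and $e^{-n/\log n}=\mathcal{O}(n^{-\nu})$.
\end{proof}

The factor $1/\sigma$ only serves to cancel the $\sigma$ which multiplies $1/\sqrt{\log n}$ in Eq.~\eqref{eq:original}. The original argument needs it too, as this term comes from \cite[Lemmas 3 and 4]{glpo}, which do not involve $\sigma$. Sec.~\ref{sec:comp} shows that no proof can avoid it. Eq.~\eqref{eq:main} itself is uniform in $\sigma$, and it has neither the term in $\delta$ nor the bias term.

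To prove Prop.~\ref{prop:main}, we compare $A$ with the projector $\Pi$ which averages over communities: $\Pi_{ij}=1/n_c$ if $i,j\in V_c$, and $\Pi_{ij}=0$ otherwise. We have:
\begin{equation}\label{eq:split}
\eta_m\leq\Vert(A-\Pi)\bar U_m\Vert+\Vert\Pi\bar U_m-\E\bar U_m\Vert\,.
\end{equation}
The second term is the error of an empirical mean. The first one is handled by the following proposition, which holds at any sparsity:

\begin{proposition}\label{prop:graph}
Assume (H1) with $p>0$. With probability at least $1-2e^{-n}$:
\begin{equation}
\forall x\in\R^n\,,\qquad\Vert(A-\Pi)x\Vert\leq\varepsilon\sqrt n\,\Vert x\Vert_\infty\,,\qquad\text{where }\varepsilon\triangleq\frac{8(5+\sqrt{nq})}{\sqrt{n_*p}}\,.
\end{equation}
\end{proposition}

Under (H2), $nq$ is bounded, and thus $\varepsilon=\mathcal{O}(1/\sqrt{\log n})$. The next lemma explains why bounded signals are enough:

\begin{lemma}\label{lem:flat}
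Under (H3) and (H4), almost surely, $\Vert\bar U_m\Vert_\infty\leq2/\sqrt{n_*}$ for all $m$.
\end{lemma}
\begin{proof}
Let $i\in V_c$. If $\Vert X^i\Vert>1/\sqrt{n_c}$ had positive probability, then with positive probability it would hold for the $n_c$ i.i.d.\ rows of $V_c$ at once, contradicting (H4). Thus $\Vert X^i\Vert\leq1/\sqrt{n_c}$ almost surely, which settles $m=0$. Next, $\bar U_m^i=\phi_m(X^i)$, where the maps $\phi_0(x)=x$ and $\phi_{m+1}(x)=|(\phi_m(x)-\mu_m^c)W_m|$ are 1-Lipschitz. If $\E'$ integrates over an independent copy $X'$ of $X^i$, then:
\[
\Vert\bar U_{m+1}^i\Vert\leq\Vert\phi_m(X^i)-\E'\phi_m(X')\Vert\leq\E'\Vert X^i-X'\Vert\leq2/\sqrt{n_c}\,.\qedhere
\]
\end{proof}

Finally, Prop.~\ref{prop:graph} rests on the following form of the Chernoff bound, in the spirit of \cite{okamoto}:

\begin{lemma}\label{lem:sqrt}
Let $Z$ be a sum of independent Bernoulli variables, and $\Delta=\sqrt Z-\sqrt{\E Z}$. Then $\Prob(\Delta^2>t)\leq2e^{-t}$ for all $t>0$, and $\E e^{\Delta^2/2}\leq3$.
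\end{lemma}
\begin{proof}
We may assume that $a=\E Z>0$. For $z>0$, let $u=\sqrt{z/a}$. The inequality $1+v\leq e^v$ gives $\E u^Z\leq e^{a(u-1)}$ and $u^{-z}\leq e^{z(1/u-1)}$, so that $\E u^{Z-z}\leq e^{-(\sqrt z-\sqrt a)^2}$. By Markov's inequality, this bounds $\Prob(Z\geq z)$ if $z\geq a$, and $\Prob(Z\leq z)$ if $z\leq a$. The tail bound follows, and then $\E e^{\Delta^2/2}=1+\frac12\int_0^\infty e^{t/2}\,\Prob(\Delta^2>t)\,dt\leq3$.
\end{proof}

\subsection{Complements}\label{sec:comp}

The three statements below are proved in Appendix~\ref{app:comp}. The first shows that the rate in Eq.~\eqref{eq:main} cannot be improved:

\begin{proposition}\label{prop:sharp}
Assume (H1) and (H2). Let $P=1$, and let the $X^i$ be i.i.d., uniform on $\{\pm1/\sqrt n\}$ and independent of the graph. There is $\kappa>0$ such that, with probability tending to one, $\Vert S_1^NX-\bar S^NX\Vert\geq\kappa/\sqrt{\log n}$ for all $N$.
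\end{proposition}

This example satisfies (H3) and (H4) with $\sigma=1/\sqrt n$ and $\mu_m^1=\mu_m^2$. For fixed $N$ and $\delta$, the expressions in Eq.~\eqref{eq:original} are then $\mathcal{O}(1/\sqrt n)$. The constant implied there must therefore depend on $\sigma$.

Next, (H4) is a strong assumption, as Lemma~\ref{lem:flat} shows. It can be dropped when the features are drawn independently of the graph. Here, $\sigma$-sub-Gaussian means that $\E e^{\langle u,X^i-\E X^i\rangle}\leq e^{\sigma^2\Vert u\Vert^2/2}$ for all $u$.

\begin{proposition}\label{prop:unbounded}
Assume (H1)--(H3), and that the rows of $X$ and the graph are mutually independent. Let $\rho^2=\max_i\E\Vert X^i\Vert^2$. There is $K$, depending only on $P$ and on the constants in (H2), such that for all $N$ and $\delta\in(0,1)$, with probability at least $1-P(N+1)\delta-2e^{-n}$:
\begin{equation}
\Vert S_1^NX-\bar S^NX\Vert\leq K2^N\Big(\sigma\sqrt{\log\tfrac1\delta}+\frac{(\sigma+\rho)\sqrt n}{\sqrt{\log n}}\Big)\,.
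\end{equation}
\end{proposition}

Last, \cite{glpo} works with the property $0\preccurlyeq A\preccurlyeq I$. We have avoided it, because it can fail: for a path on three nodes, $\det B=-1$. When it holds, the recursion of Prop.~\ref{prop:layers} also gives their deterministic bound, with the same constant:

\begin{proposition}[{\cite[Prop.~3]{glpo}}]\label{prop:psd}
If $A$ is replaced by any symmetric matrix with spectrum in $[0,1]$, then $\Vert S_1^NX-\bar S^NX\Vert\leq\sqrt2\sum_{m=0}^N\eta_m$.
\end{proposition}

\section{Conclusion}

We have shown that the concentration of the IGT around the E-IGT does not require the spectral concentration of the graph. The layers of the E-IGT are spread over all the nodes, and on such signals, a union bound shows that one graph averaging is close to the average over communities. This gives the optimal rate in $n$, together with a smaller failure probability.

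Two questions remain. We have not tried to optimize the factor $2^N$, and Prop.~\ref{prop:psd} suggests that it could be reduced. Also, like \cite{glpo}, we treat the operators $W_m$ as fixed, whereas they are learned in practice. Since the event of Prop.~\ref{prop:graph} does not depend on the signal, only the second term of Eq.~\eqref{eq:split} would have to be controlled uniformly in the $W_m$.

\appendix
\section{Appendix}

\subsection{Proofs of the concentration bounds}\label{app:main}

\begin{proof}[Proof of Prop.~\ref{prop:graph}]
Let $H_{ij}=p$ if $i,j$ are in the same community (including $i=j$), and $H_{ij}=0$ otherwise. With $\bar D=\mathrm{diag}(H\one)$, we have $\Pi=\bar D^{-1/2}H\bar D^{-1/2}$.

\emph{Counting neighbors.} Write $B=T_1+T_2$, where $T_1$ is the upper triangular part, diagonal included. Fix $y\in\{0,1\}^n$ and $T\in\{T_1,T_2\}$. Distinct rows of $T$ involve distinct edges, so the entries of $Ty$ are independent, and each is a sum of independent (possibly constant) Bernoulli variables. Lemma~\ref{lem:sqrt} and Markov's inequality give:
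\[
\Prob\big(\Vert\sqrt{Ty}-\sqrt{\E Ty}\Vert^2>6n\big)\leq3^ne^{-3n}\,.
\]
There are $2\cdot2^n$ pairs $(T,y)$, and $6<e^2$. Thus with probability at least $1-2e^{-n}$, none of these events occurs, which we now assume. The triangle inequality in $\R^2$ gives
\[
(\sqrt{a+b}-\sqrt{a'+b'})^2\leq(\sqrt a-\sqrt{a'})^2+(\sqrt b-\sqrt{b'})^2\,,
\]
so that $\Vert\sqrt{By}-\sqrt{\E By}\Vert\leq\sqrt{12n}$. The entries of $\E By-Hy$ lie in $[0,1+nq]$, so that $\Vert\sqrt{\E By}-\sqrt{Hy}\Vert\leq\sqrt{n(1+nq)}$. Therefore:
\begin{equation}\label{eq:counts}
\forall y\in\{0,1\}^n\,,\qquad\Vert\sqrt{By}-\sqrt{Hy}\Vert\leq r\triangleq\sqrt n\,(5+\sqrt{nq})\,.
\end{equation}

\emph{Normalizing.} Let $y\in\{0,1\}^n$. Since $AD^{1/2}=D^{-1/2}B$ and $\Pi\bar D^{1/2}=\bar D^{-1/2}H$, we have:
\begin{equation}\label{eq:identity}
(A-\Pi)\bar D^{1/2}y=A(\bar D^{1/2}-D^{1/2})y+\Big(\frac{By}{\sqrt{B\one}}-\frac{Hy}{\sqrt{H\one}}\Big)\,.
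\end{equation}
The first term has norm at most $\Vert\sqrt{H\one}-\sqrt{B\one}\Vert\leq r$. On the convex set $\{0\leq u\leq v,\ v>0\}$, the partial derivatives of $(u,v)\mapsto u^2/v$ are bounded by $2$ and $1$ in absolute value. We apply this to the entries of $(\sqrt{By},\sqrt{B\one})$ and $(\sqrt{Hy},\sqrt{H\one})$. The second term thus has norm at most
\[
2\Vert\sqrt{By}-\sqrt{Hy}\Vert+\Vert\sqrt{B\one}-\sqrt{H\one}\Vert\leq3r\,.
\]
Hence $\Vert(A-\Pi)\bar D^{1/2}y\Vert\leq4r$ on $\{0,1\}^n$, and by convexity on $[0,1]^n$. As $\bar D_{ii}\geq n_*p$, any $x\in\R^n$ can be written $x=\frac{\Vert x\Vert_\infty}{\sqrt{n_*p}}\bar D^{1/2}(y-y')$ with $y,y'\in[0,1]^n$. This gives $\Vert(A-\Pi)x\Vert\leq8r\Vert x\Vert_\infty/\sqrt{n_*p}$, as claimed.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:main}]
Let $b=2/\sqrt{n_*}$ and $t_m=(m+1)n/\log n$. By Lemma~\ref{lem:flat} and Prop.~\ref{prop:graph} applied to each column, with probability at least $1-2e^{-n}$ we have $\Vert(A-\Pi)\bar U_m\Vert\leq\varepsilon b\sqrt{Pn}$ for all $m$.

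Hoeffding's inequality \cite{hoeffding} states that a sum of $k$ independent variables with values in $[-b,b]$ is within $b\sqrt{2kt}$ of its mean with probability at least $1-2e^{-t}$. We apply it to each of the $P$ columns of $\bar U_m$ on each of the two communities. With probability at least $1-4Pe^{-t_m}$:
\[
\Vert\Pi\bar U_m-\E\bar U_m\Vert^2=\sum_{c=1}^2\frac1{n_c}\Big\Vert\sum_{i\in V_c}(\bar U_m^i-\mu_m^c)\Big\Vert^2\leq4Pb^2t_m\,.
\]
Since $e\leq n/\log n\leq n$, the total failure probability is at most $2e^{-n}+4P\sum_{m\geq0}e^{-t_m}\leq7Pe^{-n/\log n}$. Outside these events, Eq.~\eqref{eq:split} gives, for all $m$:
\[
\eta_m\leq(m+1)\,b\sqrt{Pn}\,\Big(\varepsilon+\frac2{\sqrt{\log n}}\Big)\,.
\]
As $\sum_{m\geq0}(m+1)2^{-m}=4$, Prop.~\ref{prop:layers} yields, for all $N$:
\begin{equation}
\Vert S_1^NX-\bar S^NX\Vert\leq2^{N+3}\sqrt{\frac{Pn}{n_*}}\,\Big(\varepsilon+\frac2{\sqrt{\log n}}\Big)\,.
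\end{equation}
Under (H2), $n/n_*=\mathcal{O}(1)$ and $\varepsilon=\mathcal{O}(1/\sqrt{\log n})$, which proves Eq.~\eqref{eq:main}.
\end{proof}

\subsection{Proofs of the complements}\label{app:comp}

\begin{proof}[Proof of Prop.~\ref{prop:sharp}]
As $\E X=0$, the order zero gives $\Vert S_1^NX-\bar S^NX\Vert\geq\Vert AX\Vert$. Let $d=\max_iD_{ii}$. Lemma~\ref{lem:sqrt} with $t=2\log n$ and a union bound show that $d=\mathcal{O}(\log n)$ with probability at least $1-2/n$. Given the graph, $\Vert AX\Vert^2$ has mean $\frac1n\sum_{i,j}\frac{B_{ij}}{D_{ii}D_{jj}}\geq\frac1d$ and variance $\frac2{n^2}\sum_{i\neq j}(A^2)_{ij}^2\leq\frac2n$. By Chebyshev's inequality, $\Vert AX\Vert^2\geq\frac1{2d}$ with conditional probability at least $1-8d^2/n$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:unbounded}]
We condition on a graph satisfying the conclusion of Prop.~\ref{prop:graph}. Averaging $\Vert(A-\Pi)x\Vert^2$ over $x\in\{\pm1\}^n$ gives the Frobenius bound $\Vert A-\Pi\Vert\leq\varepsilon\sqrt n$, hence $\Vert A\Vert\leq\varepsilon\sqrt n+\sqrt2$.

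Write $\bar U_m=M+Z$ with $M=\E\bar U_m=\Pi M$. A layer does not increase the second moment of a row, so $\Vert M\Vert_\infty\leq\rho$, and:
\[
\eta_m\leq\Vert(A-\Pi)M\Vert+\Vert AZ\Vert\leq\varepsilon\rho\sqrt{Pn}+\Vert AZ\Vert\,.
\]
A column $z$ of $Z$ has independent entries. As in Lemma~\ref{lem:flat}, $z_i=f(X^i)-\E f(X^i)$ for a 1-Lipschitz function $f$. Let $X'$ be an independent copy of $X^i$. By Jensen's inequality, symmetry, and the convexity of $v\mapsto\cosh\sqrt v$:
\[
\E e^{\lambda z_i}\leq\E\cosh(\lambda\Vert X^i-X'\Vert)\leq\frac1P\sum_{k=1}^P\E\cosh\big(\lambda\sqrt P\,(X^i-X')_k\big)\leq e^{P\sigma^2\lambda^2}\,.
\]
Thus $\E e^{\langle u,z\rangle}\leq e^{s^2\Vert u\Vert^2/2}$ for all $u$, with $s^2=2P\sigma^2$. For such a vector and $\Sigma=A^TA$, the inequality of Hsu, Kakade and Zhang \cite{hkz} states that with probability at least $1-e^{-t}$:
\[
\Vert Az\Vert^2\leq s^2\big(\mathrm{Tr}\,\Sigma+2\sqrt{t\,\mathrm{Tr}(\Sigma^2)}+2t\Vert\Sigma\Vert_\op\big)\,.
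\]
As $\Vert A\Vert_\op\leq1$, this implies $\Vert Az\Vert\leq s(\Vert A\Vert+\sqrt{2t})$. We take $t=\log\frac1\delta$ and a union bound over the $P(N+1)$ columns. For all $m\leq N$, we get:
\[
\eta_m\leq\varepsilon\rho\sqrt{Pn}+\sqrt2\,P\sigma\Big(\varepsilon\sqrt n+\sqrt2+\sqrt{2\log\tfrac1\delta}\Big)\,,
\]
and Prop.~\ref{prop:layers} concludes.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:psd}]
Let $E_m=U_m-\bar U_m$ and $R_m=A\bar U_m-\E\bar U_m$. With the notations of Prop.~\ref{prop:layers}, $s_m=\Vert AE_m+R_m\Vert$ and $e_{m+1}\leq\Vert(I-A)E_m-R_m\Vert$. As $\lambda^2+(1-\lambda)^2\leq1$ on $[0,1]$, we have $\Vert\{AE_m,(I-A)E_m\}\Vert\leq e_m$. Setting $r_m^2=\sum_{k<m}s_k^2+e_m^2$, the triangle inequality gives:
\[
r_{m+1}\leq\big\Vert\{(s_k)_{k<m},AE_m,(I-A)E_m\}\big\Vert+\big\Vert\{0,R_m,-R_m\}\big\Vert\leq r_m+\sqrt2\,\eta_m\,.
\]
The claim follows from $r_0=0$ and $\Vert S_1^NX-\bar S^NX\Vert\leq r_{N+1}$.
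\end{proof}

\end{document}
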